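# The Critical Depth for Inverting Random Convolutional Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A convolution and pooling layer with model-RIP constant $\delta$ is inverted by its transpose, with error $O(\delta)$, on every signal of its sparse model. We determine how many such layers can be stacked. Under the model-RIP alone, the worst error at depth $L$ has order $5^{L/2}\delta$, so the guarantee ends at logarithmic depth. For Gaussian filters, the critical depth has order $\delta^{-1/2}$. Up to depth $c\delta^{-1/2}$, the error is $O(L\delta)$. At depth $C\delta^{-1/2}$, every unit code generates noiseless signals on which the network approximates any prescribed unit vector. It also generates a signal whose reconstruction is almost zero.

## 1 Introduction

The input of a Convolutional Neural Network (CNN) can often be recovered from its activations and pooling switches. Gilbert et al. [2017] explained this for one layer. They proved that Gaussian filters satisfy a model-Restricted Isometry Property (model-RIP), and that the transpose of a layer with this property approximately reconstructs every model-sparse signal. They suggested extending the argument by feeding each layer into the next, and left this to future work.

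We find the limits of that extension. Our contributions are:

1. the exact growth rate of the error under the model-RIP alone, which is $\sqrt5$ per layer;
2. an $O(L\delta)$ bound for Gaussian filters, uniform over all model signals, up to depth $c\delta^{-1/2}$; and
3. our main result, a construction showing that Gaussian networks fail completely at depth $C\delta^{-1/2}$.

The failure comes long before depth $1/\delta$, where the individual distortions would add up to a constant. The worst error jumps from $O(\sqrt\delta)$ to a constant when the depth grows by a constant factor.

## 2 Preliminaries

We first review earlier work and then fix the network and signal model.

### 2.1 Random Filters and Depth

Arora et al. [2015] proved reversibility of random ReLU networks with up to three layers, on random inputs. Papyan et al. [2017] and Murray and Tanner [2018] bounded the error of the forward pass in multi-layer convolutional sparse coding. Their bounds multiply across layers and require the nonzero coefficients to stay away from zero. Sulam et al. [2018] avoided this accumulation by replacing the forward pass with a global pursuit. These works give sufficient conditions and do not identify a depth at which random filters fail.

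Hand and Voroninski [2018] analyzed random ReLU generators using the angle map of Cho and Saul [2009]. They showed that transposition has error linear in depth when the true activation pattern is supplied. A recent preprint [arXiv:2612.30696] uses angle contraction to prove a lower bound, linear in depth, for recovery from noisy observations. We use the same angle map. Our signals are noiseless, however, so the layers must create the perturbation themselves. We also use Maurey's sampling argument [Pisier, 1981].

### 2.2 Convolutional Neural Nets

We use the layer of Gilbert et al. with stride one. It has $M$ input channels, $K$ filters of length $\ell$, and $n\ge2$ shifts. Its input is $x=(x^{(1)},\dots,x^{(D)})$, where $x^{(d)}\in\mathbb R^M$ and $D=\ell+n-1$. Row $(i,s)$ of $W\in\mathbb R^{Kn\times MD}$ is $w_i^s$, the $i$th filter placed at positions $s+1,\dots,s+\ell$. Put $\Delta=WW^T-I$.

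For *switches* $s\in\{0,\dots,n-1\}^K$, the unpooling map $U_s$ places $y_i$ at entry $(i,s_i)$ and zeros elsewhere. As in the analysis of Gilbert et al., pooling keeps the signed entry of largest magnitude in each of the $K$ blocks, with ties going to the first. Thus $\operatorname{pool}(h)=U_{\hat s}^Th$, where $\hat s$ records the winners.

We stack layers by applying layer $j$ to consecutive blocks of $D_j$ positions, with $M_j=K_{j-1}$. This is convolution followed by pooling with window $n_j$ and stride $D_j$. The computation is a tree with its root at level $L$, its leaves at level $0$, and $D_j$ children for each node at level $j$.

### 2.3 Compressive Sensing

Let $\mathcal M=\{U_sy\}$ and $\mathcal M^2=\mathcal M+\mathcal M$. This is the model of Gilbert et al. with sparsity $k=K$, which stacking calls for because Gaussian filters generate dense vectors. The *model-RIP with constant $\delta$* [Baraniuk et al., 2010] means
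$$\big|\|W^Tz\|^2-\|z\|^2\big|\le\delta\|z\|^2\qquad(z\in\mathcal M^2).$$
Here $\|\cdot\|$ is the Euclidean norm. We also use
$$\|h\|_*=\|\operatorname{pool}(h)\|=\max\{\langle u,h\rangle:u\in\mathcal M,\ \|u\|=1\}.$$

**Model signals.** Give the root a code in $\mathbb R^{K_L}$. A level-$j$ node with code $y$ chooses any switches $s$ and forms $z=U_sy$ and $x=W_j^Tz$. Its $d$th child receives the code $x^{(d)}$. The codes of the leaves form the signal $X$.

**Forward pass.** Each leaf outputs its code. A node whose children output $x+e$ computes $h=W_j(x+e)$ and outputs $\hat y=\operatorname{pool}(h)$. Write $\hat z=U_{\hat s}\hat y$.

**Reconstruction.** Let $a_j$ list all outputs at level $j$, and let $B_j$ be block diagonal with one block $W_j^TU_{\hat s}$ per node. Then $a_j=B_j^Ta_{j-1}$, and the reconstruction is $\hat X=B_1\cdots B_La_L$.

Taking suprema over unit root codes $y$ and their signals, define
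$$E_{\rm code}=\sup\|a_L-y\|,\qquad E_{\rm rec}=\sup\frac{\|\hat X-X\|}{\|X\|}.$$
Throughout, $c,C$ are positive absolute constants that may change between lines, and $\delta$ is below a sufficiently small absolute constant.

## 3 Analysis

### 3.1 Switches That Separate Positive and Negative Entries

We start with the mechanism behind the lower bound. Let $\phi(y)=U_sy$, where $s_i=0$ if $y_i\ge0$ and $s_i=1$ otherwise. Up to signs, this is the concatenated ReLU of Shang et al. [2016], realized through switches. The map $\phi$ preserves norms and is 1-Lipschitz.

**Proposition 1.** *Let $a,b\in\mathbb R^K$ have independent pairs of standard Gaussian coordinates with correlation $\cos\theta$, where $0\le\theta\le\pi$. Then $\mathbb E\langle\phi(a),\phi(b)\rangle=K\cos\Theta(\theta)$, where $\Theta$ is increasing and*
$$\Theta(\theta)\le\min\{\pi/2,\ \theta-c_2\theta^2\}$$
*for an absolute constant $c_2>0$.*

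*Proof.* We have $\langle\phi(a),\phi(b)\rangle=\sum_i(a_ib_i)_+$. The arc-cosine formula [Cho and Saul, 2009] gives $\cos\Theta=(\sin\theta+(\pi-\theta)\cos\theta)/\pi$, which decreases from $1$ to $0$. Also,
$$c_2\theta^3\le\frac1\pi\int_0^\theta t\sin t\,dt=\cos\Theta-\cos\theta\le\theta(\theta-\Theta).\qquad\square$$

Read in the forward direction, this says that pooling can enlarge an angular error from $\Theta(\theta)$ to $\theta$.

### 3.2 Model-RIP Alone

**Theorem 3.1.** *If every layer has model-RIP constant $\delta$ and $5^{L/2}\delta\le1$, then $E_{\rm code},E_{\rm rec}\le C5^{L/2}\delta$. Conversely, for every $L$, some two-channel network with model-RIP constant $\delta$ in every layer has*
$$E_{\rm code},E_{\rm rec}\ge c\min\{1,5^{L/2}\delta\}.$$

The proof is in Appendix A. In the example, every layer after the first has exactly orthonormal rows.

### 3.3 Reconstruction Bounds for Random Filters

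Now let the filter entries in layer $j$ be independent $N(0,1/(M_j\ell_j))$. Assume that every layer satisfies
$$\frac{K\log n}{M\ell}\le\delta^2,\qquad n\ge\frac1\delta.\tag{G}$$
The second condition follows from the first under the assumption $Kn\ge MD$ of Gilbert et al.

**Theorem 3.2.** *Assume (G) and $L\le c\delta^{-1/2}$. With probability at least $1-C\sum_jn_j^{-K_j}$,*
$$E_{\rm code},E_{\rm rec}\le CL\delta.$$

For the lower bound, we also require that $\delta$ is the true scale of the distortion and that the layers are wide:
$$\frac{K\log n}{M\ell}\ge\frac{\delta^2}4,\qquad \delta^{-2}\le M\le K,\qquad n\le\delta^{-10}.\tag{G+}$$
For example, take $M_1\ge\delta^{-2}$, double the channels at each layer, and let $n=\ell$ with $\ell/\log\ell\approx4\delta^{-2}$. This network satisfies (G), (G+) and $Kn\ge MD$.

**Theorem 3.3.** *Assume (G) and (G+). With probability at least $1-C\sum_je^{-K_j}$:*

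*(a) If $L\le\delta^{-1/2}$, then $E_{\rm code}\ge cL\delta$.*

*(b) If $L\ge C\delta^{-1/2}$, then for all unit $y,y'\in\mathbb R^{K_L}$, some signal generated by $y$ has $\|a_L-y'\|\le C\delta$.*

*(c) If $C\delta^{-1/2}\le L\le1/\delta$, then every unit code generates a signal with*
$$\|\hat X\|\le C\delta\sqrt{\log(1/\delta)}\,\|X\|.$$

Within this class of networks, uniform recovery of the code at depth $L$ therefore takes filters of size
$$M\ell\asymp L^4K\log n.$$

Both proofs make precise the recursion $\rho\mapsto\rho+\delta+\rho^2$, with constants omitted, for the attainable error. The term $\delta$ comes from switches that align the interference between filters with the existing error. The term $\rho^2$ comes from Proposition 1. The recursion takes about $\delta^{-1/2}$ steps to reach $\sqrt\delta$, and about as many again to reach a constant. Appendices B–D give the proofs.

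## 4 Conclusion

The one-layer theory extends to depth $\Theta(\log(1/\delta))$ under the model-RIP, and to depth $\Theta(\delta^{-1/2})$ for Gaussian filters. These limits concern uniform guarantees: our bad signals have switches that depend on the filters. We have not treated random switches, overlapping input blocks, or pooling by signed maximum. Below the critical depth, our matching lower bound is for $E_{\rm code}$ only.

# Appendix

## A Mathematical Analysis: Model-RIP Alone

We first record how pooling responds to errors. At a node, let $\Omega=\{(i,s_i),(i,\hat s_i):i\le K\}$ and $\xi=(h-z)|_\Omega$. Call block $i$ *right* if $\hat s_i=s_i$, and *wrong* otherwise.

In a right block, $\hat y_i-y_i=\xi_{i,s_i}$. In a wrong block, $|h_{i,s_i}|\le|\hat y_i|=|\xi_{i,\hat s_i}|$, so
$$|y_i|+|\hat y_i|\le|\xi_{i,s_i}|+2|\xi_{i,\hat s_i}|\le\sqrt5\,\|\xi_i\|.\tag{1}$$
Consequently, for any $h$ and $z=U_sy$,
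$$\|\hat y-y\|,\ \|\hat z-z\|\le\min\{\sqrt5\,\|\xi\|,\ 3\|h-z\|_*\}.\tag{2}$$
Let $r_j=a_{j-1}-B_ja_j$. Its component at a node is $e+W^T(z-\hat z)$, and
$$X-\hat X=\sum_jB_1\cdots B_{j-1}r_j.\tag{3}$$

**Theorem 3.1 (restated).** *Under the model-RIP, both errors are $O(5^{L/2}\delta)$ when $5^{L/2}\delta\le1$. Both can be at least $c\min\{1,5^{L/2}\delta\}$.*

*Proof.* Let $\gamma_j$ be the largest ratio $\|\xi\|/\|z\|$ at level $j$, with $\gamma_0=0$. Since $\xi=(\Delta z+We)|_\Omega$, the model-RIP and (2) give
$$\gamma_j\le\delta+\sqrt5(1+\delta)\gamma_{j-1}.$$
As $L\delta\le1$, the factors $(1\pm\delta)^L$ lie between constants. Thus $\gamma_j$ and $\|r_j\|$ are at most $C5^{j/2}\delta$. The upper bounds follow from (2) and (3).

**The example.** Take $M=K=n=2$. The first layer has $\ell=1$ and two unit filters with inner product $\delta$. The code $(1,0)$ with zero switches gives output $(1,\delta)$, and both errors equal $\delta$.

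Suppose that the layers built so far turn a unit code $y$ into the output $\nu(y+ty^\perp)$. Here $t=\tan\theta>0$, and $y^\perp$ is $y$ rotated by $\pi/2$. Let $p,b$ be the unit vectors of length $2m+1$ proportional to the period-four sequences
$$(1,2,-1,-2,\dots),\qquad(1,0,-1,0,\dots).$$
Each is orthogonal to its own shift by one position. The inner products of $p$ with $b$ and with the shift of $b$ are
$$\beta_0=\sqrt{\frac{m+1}{5m+1}},\qquad\beta_1=\frac{2m}{\sqrt{(m+1)(5m+1)}}.$$
Put $f_1=p\otimes y$, $f_2=b\otimes y^\perp$ and $\tan\alpha=(\beta_0+(1-1/m)\beta_1)t$. The next layer has filters
$$w_1=\cos\alpha\,f_1+\sin\alpha\,f_2,\qquad w_2=-\sin\alpha\,f_1+\cos\alpha\,f_2.$$
Its four rows are orthonormal. The code $(\cos\alpha,-\sin\alpha)$ with zero switches generates $f_1$. Pooling commutes with real scalars, so the children output $\nu\,p\otimes(y+ty^\perp)$. The responses, divided by $\nu\cos\alpha$, are:

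| | shift 0 | shift 1 |
|---|---|---|
| filter 1 | $1+\beta_0t\tan\alpha$ | $\beta_1t\tan\alpha$ |
| filter 2 | $-(1-1/m)\beta_1t$ | $\beta_1t$ |

For $\theta$ at most a small constant $\theta_*$, filter 1 selects shift 0 and filter 2 selects shift 1. The new angle between code and output is
$$\alpha+\arctan\frac{\beta_1t}{1+\beta_0t\tan\alpha}=\sqrt5\,\theta\,\big(1+O(1/m+\theta^2)\big).$$
The output norm changes by a factor $1+O(\theta^2)$.

Let $m$ be a large constant multiple of $L$. Stop at the first level $J$ with $\theta_J>\theta_*$, or at $J=L$. Fill the remaining levels with identity filters of length one and zero switches, which change neither error. The angles grow geometrically, so the output norm is of order one and $\theta_J\asymp\min\{1,5^{L/2}\delta\}$. The code error is at least $\sin\theta_J$.

For $J\ge2$, the matrix $Q=B_2\cdots B_L$ is an isometry. Level $J$ discards a response of size at least $c\theta_J$. Bessel's inequality therefore gives
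$$\|a_1-QQ^Ta_1\|^2=\|a_1\|^2-\|a_L\|^2\ge c\theta_J^2.$$
Since $B_1^T(X-\hat X)=a_1-B_1^TB_1QQ^Ta_1$ and $\|X\|=1$, the reconstruction error is at least $c\theta_J-C\delta$. This suffices unless $\theta_J=O(\delta)$. In that case, use the first layer followed by identity layers. $\square$

## B Mathematical Analysis: Random Filters

We use three standard facts [Vershynin, 2018].

- A $\Lambda$-Lipschitz function of a standard Gaussian vector deviates from its mean by $t$ with probability at most $2e^{-ct^2/\Lambda^2}$. Its variance is at most $C\Lambda^2$.
- A standard Gaussian $K\times M$ matrix has expected norm at most $\sqrt K+\sqrt M$.
- (Sudakov.) If $q$ centered jointly Gaussian variables have pairwise $L^2$ distances at least $\sigma$, their expected maximum is at least $c\sigma\sqrt{\log q}$.

All lemmas in this appendix concern one layer satisfying (G).

**Lemma B.1 (Uniformity).** *Fix a 1-Lipschitz function $f$ on $\mathbb R^{MD}\times\mathbb R^{MD}$. With probability at least $1-n^{-K}$, the layer has model-RIP constant $C\delta$, and*
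$$f(W^Tz,W^Tu)\le\mathbb Ef(W^Tz,W^Tu)+C\delta$$
*for all $z,u\in\mathcal M^2$ of norm at most $2$.*

*Proof.* For $z\in\mathcal M^2$, the linear map from the standardized weights to $W^Tz$ has norm at most
$$\Big(\sum_i\|z_i\|_1^2/(M\ell)\Big)^{1/2}\le\sqrt{2/(M\ell)}\,\|z\|.$$
Also $\mathbb E\|W^Tz\|^2=\|z\|^2$.

The set $\mathcal M^2$ is a union of at most $n^{2K}$ subspaces of dimension $2K$. Take a $\delta$-net of the ball of radius 2 in each. Together these have at most $n^{2K}(6/\delta)^{2K}\le n^{6K}$ points. Concentration and a union bound give the inequality for $f$ at all pairs of net points. They also give $|\|W^Tz\|-\|z\||\le C\delta$ at all net points.

The largest norm $\Lambda$ of $W^T$ on these subspaces then satisfies $\Lambda\le1+C\delta+\delta\Lambda$. Hence $\Lambda\le2$, and both estimates extend from the nets. $\square$

Splitting a vector of $\mathcal M^2$ into two disjointly supported vectors of $\mathcal M$, we obtain from the model-RIP that
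$$\|\Delta z\|_*\le C\delta\|z\|\quad(z\in\mathcal M^2),\qquad\|Wx\|_*\le2\|x\|.\tag{4}$$

**Lemma B.2 (Small coordinates).** *Fix $0<t\le1/2$. With probability at least $1-n^{-K}$, the following holds for all $z,u\in\mathcal M^2$ of norm at most $1$. For $x=W^Tz$ and $g=W^Tu$,*
$$\sum_{d:\ \|g^{(d)}\|\le t\|x^{(d)}\|}\big\|(|g^{(d)}|-|x^{(d)}|)_+\big\|^2\le C(t^3+\delta^2).$$
*Absolute values and positive parts are coordinatewise.*

*Proof.* Let $\tilde g^{(d)}$ be the projection of $g^{(d)}$ onto the ball of radius $t\|x^{(d)}\|$. The function $f(x,g)=\|(|\tilde g|-|x|)_+\|$ is 3-Lipschitz, and $f^2$ dominates the sum.

The law of $(x^{(d)},\tilde g^{(d)})$ is invariant under a common orthogonal map. Fix $a,b$ with $\|b\|\le t\|a\|$. For a Haar orthogonal $Q$ and a standard Gaussian $\gamma$, homogeneity gives
$$\mathbb E\|(|Qb|-|Qa|)_+\|^2=\mathbb E(|\langle\gamma,b\rangle|-|\langle\gamma,a\rangle|)_+^2.$$
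Split $b$ into components parallel and perpendicular to $a$. For independent standard normal $\gamma',\gamma''$, the right side is at most
$$\|a\|^2\,\mathbb E(t|\gamma''|-|\gamma'|/2)_+^2\le Ct^3\|a\|^2.$$
Thus $\mathbb Ef^2\le Ct^3$. Apply Lemma B.1. $\square$

The next two lemmas also assume (G+), which implies $\delta^{-2}\le\ell\le4K\log n$.

**Lemma B.3 (Rounding).** *With probability at least $1-n^{-K}$, the following holds. If $Z_d\subset\mathbb R^M$ are finite sets and $\bar x^{(d)}\in\operatorname{conv}Z_d$, then some $\tilde x\in\prod_dZ_d$ satisfies*
$$\|W(\tilde x-\bar x)\|_*\le C\delta\sqrt{\log(1/\delta)}\,\Big(\sum_d(\operatorname{diam}Z_d)^2\Big)^{1/2}.$$

*Proof.* Let $W^{(d)}$ consist of the columns at position $d$. The nonzero rows of the $K\times M$ matrix $U_s^TW^{(d)}$ are independent Gaussian vectors. There are at most $n^{CK}$ pairs $(s,d)$, and $M\le K$. So with the stated probability, all these matrices have norm at most $C\delta$.

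Sample $\tilde x^{(d)}\in Z_d$ independently with mean $\bar x^{(d)}$, and put $v=\tilde x-\bar x$. Symmetrize with random signs and use the sub-Gaussian maximal inequality in each block. This gives
$$\mathbb E\|Wv\|_*^2\le C\log n\;\mathbb E\sum_i\max_{s_i}\sum_d(W^{(d)}v^{(d)})_{i,s_i}^2.$$
The sum over $i$ equals $\max_s\sum_d\|U_s^TW^{(d)}v^{(d)}\|^2$, which is at most $C\delta^2\|v\|^2$. $\square$

Put $q=\lceil\delta^{-1/2}\rceil$. Call switches or vectors *short* if they use only the shifts $0,\dots,q-1$.

**Lemma B.4 (Alignment).** *There is an absolute $c_1>0$ such that, with probability at least $1-2e^{-K}$, all unit $y,g\in\mathbb R^K$ satisfy*
$$\Gamma(y,g):=\max_{s\ \mathrm{short}}\langle U_sg,\Delta U_sy\rangle\ge c_1\delta\Big(\frac{\|y\|_1^2}K-\frac18\Big).$$

*Proof.* Fix $y,g$. The vectors $a=(y+g)/2$ and $b=(y-g)/2$ are orthogonal. The rows of $J=gy^T+yg^T=2(aa^T-bb^T)$ therefore satisfy
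$$\sum_i\|J_i\|\ge\|a\|\|a\|_1+\|b\|\|b\|_1\ge\frac{\|y\|_1^2}{2\sqrt K}.$$
For $T\subset\{1,\dots,K\}$, let $\sigma_i^2=\sum_{k\notin T}J_{ik}^2$. If $T$ is uniformly random, Jensen's inequality gives $\mathbb E[1_{i\in T}\sigma_i]\ge(\|J_i\|-|J_{ii}|)/4$. Since $\sum_i|J_{ii}|\le2$, we can fix $T$ with
$$\sum_{i\in T}\sigma_i\ge\frac{\|y\|_1^2}{8\sqrt K}-\frac12.$$
Set $s_k=0$ for $k\notin T$. For $i\in T$, choose a short $s_i$ maximizing $\langle w_i^{s_i},\sum_{k\notin T}J_{ik}w_k^0\rangle$. We bound the expectation of
$$\langle U_sg,\Delta U_sy\rangle=\sum_{i,k}g_iy_k\big(\langle w_i^{s_i},w_k^{s_k}\rangle-1_{i=k}\big).$$
The diagonal terms have mean zero. So do the terms with $i,k\notin T$.

For the terms within $T$, condition on the filters outside $T$. The vectors $w_i^{s_i}$, $i\in T$, are then independent. Testing against a unit vector and bounding a maximum of $q$ Gaussians shows that their means have norm at most $\sqrt{2\log q/(M\ell)}$. The expected sum of these terms is thus at most $2K\log q/(M\ell)\le2\delta^2$ in absolute value.

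For the remaining terms, write $\sum_{k\notin T}J_{ik}w_k=\sigma_iw'$, where $w'$ is a Gaussian filter independent of $w_i$. Given $w'$, the scores $\langle w_i^m,w'^0\rangle$ at two short shifts $m\ne m'$ have squared $L^2$ distance
$$\frac1{M\ell}\sum_{d=1}^{\ell}\|w'^{(d+m)}-w'^{(d+m')}\|^2,$$
where $w'$ is extended by zero. The sum has mean at least $2(\ell-q)/\ell$. Its square root is $2/\sqrt{M\ell}$-Lipschitz in the standardized weights. With probability at least $1/2$, all these sums are therefore at least $1$. By Sudakov's inequality, filter $i$ contributes at least
$$c\sigma_i\sqrt{\log q/(M\ell)}\ge c\sigma_i\delta/\sqrt K$$
in expectation. Since $K\ge\delta^{-2}$, we conclude that
$$\mathbb E\Gamma\ge c_1\delta\|y\|_1^2/K-C\delta^2.$$

To make this uniform, put $N_s(v)=\|W^TU_sv\|-\|v\|$ and
$$\tilde\Gamma=2\max_{s\ \mathrm{short}}\big(\|a\|N_s(a)-\|b\|N_s(b)\big).$$
Polarization gives $|\Gamma-\tilde\Gamma|\le\max_s(N_s(a)^2+N_s(b)^2)$. This is $O(\delta^2)$ on the model-RIP event, and also in expectation by concentration. The function $\tilde\Gamma$ is $4/\sqrt{M\ell}$-Lipschitz in the standardized weights. It falls $\varepsilon\delta$ below its mean with probability at most $2n^{-c\varepsilon^2K}$.

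Take a union bound over the at most $(3/\varepsilon)^{2K}$ pairs from an $\varepsilon$-net of the sphere. On the model-RIP event, $\Gamma$ is $C\delta$-Lipschitz in $(y,g)$. For a small constant $\varepsilon$, the total loss is at most $c_1\delta/8$. Since $n\ge1/\delta$ is large, the union bound is at most $e^{-K}$. $\square$

## C Mathematical Analysis: Reconstruction Bounds

**Theorem 3.2 (restated).** *Under (G), if $L\le c\delta^{-1/2}$, both errors are at most $CL\delta$ with probability at least $1-C\sum_jn_j^{-K_j}$.*

*Proof.* Let $\rho=C_0L\delta$, with $C_0\ge1$ chosen below and $c=1/C_0$. Then $\delta\le\rho\le\sqrt\delta$. In every layer, assume the model-RIP and Lemma B.2 with $t=492\rho$.

At a node, put $u=(We)|_\Omega$ and $g=W^Tu$. Let $\xi^\circ$ be the part of $\xi$ in wrong blocks. Write $\xi_d,\xi_d^\circ$ for the corresponding vectors at child $d$, with both zero at a leaf.

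**Lemma C.1 (Dissipation).** *If $\|\xi_d\|\le\rho\|x^{(d)}\|$ for every child, then*
$$\|\xi\|^2+\frac1{40}\Big(\|e-g\|^2+\sum_d\|\xi_d^\circ\|^2\Big)\le\sum_d\|\xi_d\|^2+C\rho\delta\|z\|^2,$$
*where $C$ does not depend on $C_0$.*

*Proof.* Scale to $\|z\|=1$. By (2), $\|u\|\le3\rho$. Consider one coordinate of one child. Write $x,e,g$ for its scalar entries and $E$ for the norm of its block of $\xi_d$. We claim that
$$2ge+\tfrac1{40}\big((e-g)^2+E^21_{\rm wrong}\big)\le E^2+g^2+(41|g|-|x|)_+^2.\tag{5}$$
In a right block, $|e|=E$ and (5) is immediate. In a wrong block, $|e|,|x|\le3E$ by (1). In either kind of block, the left side is at most
$$6|g|E+E^2/2+g^2/20.\tag{6}$$
This proves (5) if $E\ge12|g|$. Otherwise, in a wrong block, $|x|\le36|g|$. Then (5) follows from $6|g|E\le E^2/2+18g^2$.

Sum (5) over the positions with $\|g^{(d)}\|\le12\rho\|x^{(d)}\|$. By Lemma B.2 applied to $41u$, the last terms total at most $C(\rho^3+\delta^2)\le C\rho\delta$.

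At every other position, $\|\xi_d\|\le\|g^{(d)}\|/12$. There Cauchy–Schwarz bounds the sum of (6) by $\|\xi_d\|^2+\|g^{(d)}\|^2$.

Add these estimates. We have $\langle g,e\rangle=\|u\|^2$ and $\|g\|^2\le(1+C\delta)\|u\|^2$. Finally, $\|\xi-u\|\le C\delta$ gives $\|\xi\|^2\le\|u\|^2+C\rho\delta$. $\square$

We have $\sum_d\|x^{(d)}\|^2\le(1+C\delta)\|z\|^2$ and $(1+C\delta)^L\le2$. For large $C_0$, induction on the level $j$ therefore gives
$$\|\xi\|^2\le Cj\rho\delta\|z\|^2\le\rho^2\|z\|^2.$$
By (2), $E_{\rm code}\le\sqrt5\rho$.

Now sum Lemma C.1 over all nodes. The terms $\|\xi\|^2$ telescope, leaving
$$\sum_{\rm nodes}\big(\|e-g\|^2+\|\xi^\circ\|^2\big)\le C\rho^2.$$
The component of $r_j$ at a node is
$$(e-g)+W^T(u-\xi)+W^T(\xi+z-\hat z).$$
The vector $\xi+z-\hat z$ vanishes in right blocks and has norm at most $4\|\xi^\circ\|$. Hence $\sum_j\|r_j\|^2\le C\rho^2+CL\delta^2\le C\rho^2$.

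Set $v_L=0$ and $v_{j-1}=r_j+B_jv_j$, so that $v_0=X-\hat X$. Since $B_j^Tr_j=(I-B_j^TB_j)a_j$ has norm at most $C\delta$,
$$\|v_{j-1}\|^2\le\|r_j\|^2+(1+C\delta)\|v_j\|^2+C\delta\|v_j\|.$$
Thus $T=\max_j\|v_j\|$ satisfies $T^2\le C\rho^2+CL\delta T$, which gives $T\le CL\delta$. Since $\|X\|\ge1/2$, the theorem follows. $\square$

## D Mathematical Analysis: Failure Beyond the Critical Depth

**Theorem 3.3 (restated).** *Under (G) and (G+), with probability at least $1-C\sum_je^{-K_j}$, the code error is at least $cL\delta$ for $L\le\delta^{-1/2}$. For $L\ge C\delta^{-1/2}$, every unit output can be approximated within $C\delta$ from every unit code. If also $L\le1/\delta$, every unit code generates a signal with $\|\hat X\|\le C\delta\sqrt{\log(1/\delta)}\|X\|$.*

*Proof.* Let $\mathcal R_j(y)$ be the finite set of possible outputs of a level-$j$ node with code $y$. Let $\mathcal H_j(z)$ be the set of its possible responses when its unpooled code is $z$. Different subtrees choose their switches independently, so
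$$\mathcal H_j(z)=W_j\prod_d\mathcal R_{j-1}(x^{(d)}),\qquad x=W_j^Tz.$$
These sets scale with their arguments. Lemma B.3 lets us replace each factor by its convex hull at a small cost.

The parameters below follow a deterministic schedule. We therefore invoke the lemmas of Appendix B only a bounded number of times per layer, with fixed functions and parameters. This gives the stated probability.

Call $d$ a *core position* if $q\le d\le\ell$. Let $z,u$ be short. At a core position, the $M$ coordinate pairs of $((W^Tz)^{(d)},(W^Tu)^{(d)})$ are independent centered Gaussians. Their covariance is the Gram matrix of $(z,u)$ divided by $M\ell$. The other positions carry a fraction $(q-1)/\ell\le\delta^{3/2}$ of the expected squared norm. For vectors using only shifts 0 and 1, the same statements hold with $q=2$.

### D.1 Building up the error

Put $\eta=\delta^{21/20}$ and $R=\delta^{3/8}$. We say that $\mathrm{Ball}_j(\rho)$ holds if, for every short unit $z\in\mathcal M$ and short $v\in\mathcal M^2$ with $\|v\|\le\rho$, some $h\in\mathcal H_j(z)$ satisfies
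$$\|h-z-v-\Delta z\|_*\le\eta.$$
The property $\mathrm{Ball}_1(0)$ holds trivially. For $y\in\mathbb R^K$, define
$$\operatorname{rad}(y)=\rho\|y\|+c_1\delta\Big(\frac{\|y\|_1}{\sqrt K}-\frac{\|y\|}2\Big).$$

**Lemma D.1.** *Suppose $\mathrm{Ball}_j(\rho)$ holds and $\rho\le\delta^{2/5}$. For all unit $y,g$, there are $\hat y\in\mathcal R_j(y)$ and a coordinate set $S$ such that*
$$\|\hat y-y\|\le R,\qquad\|y_S\|\le R,\qquad\langle g,\hat y-y\rangle\ge\operatorname{rad}(y)-C_1\delta\|g_S\|.$$

*Proof.* Choose $s$ by Lemma B.4, and apply $\mathrm{Ball}_j(\rho)$ to $z=U_sy$ and $v=\rho U_sg$. By (4), the response satisfies $\|h-U_s(y+\rho g)\|_*\le C\delta$.

Let $\hat y=\operatorname{pool}(h)$, and let $S$ be the set of wrong blocks. Applied to the code $y+\rho g$, (1) and (2) bound both $\|y_S\|$ and $\|\hat y-y\|$ by $\rho+C\delta\le R$.

The vector $\hat y-U_s^Th$ is supported on $S$ and has norm at most $C_1\delta$. Moreover,
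$$\langle g,U_s^Th-y\rangle\ge\rho+c_1\delta\big(\|y\|_1^2/K-1/8\big)-\eta\ge\operatorname{rad}(y),$$
because $t^2\ge t-1/4$ and $\eta\le c_1\delta/8$. $\square$

**Lemma D.2 (Drift).** *If $\rho\le\delta^{2/5}$ and $\rho'=\rho+c_1\delta/4$, then $\mathrm{Ball}_{j-1}(\rho)$ implies $\mathrm{Ball}_j(\rho')$.*

*Proof.* For a child code $y$, define two compact convex sets:

- $\mathcal C(y)$ is the convex hull of the errors $\hat y-y$, with $\hat y\in\mathcal R_{j-1}(y)$, that have norm at most $R\|y\|$.
- $\mathcal E(y)$ is the convex hull of the vectors of norm at most $C_1\delta\|y\|$ supported on some $S$ with $\|y_S\|\le R\|y\|$.

By Lemma D.1, the support function of $\mathcal C(y)+\mathcal E(y)$ is at least $\operatorname{rad}(y)$ in every unit direction. By separation, every vector $b$ is within $(\|b\|-\operatorname{rad}(y))_+$ of this set.

Take $z,v$ as in $\mathrm{Ball}_j(\rho')$, and put $x=W^Tz$ and $p=W^Tv/\rho'$. Consider the $C$-Lipschitz function
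$$f(x,p)=\Big(\sum_d\big(\|p^{(d)}\|-\operatorname{rad}(x^{(d)})/\rho'\big)_+^2\Big)^{1/2}.$$
At a core position, $\mathbb E\|p^{(d)}\|\le\ell^{-1/2}$. Since $\sqrt{2/\pi}-1/2>1/4$, we also have
$$\mathbb E\operatorname{rad}(x^{(d)})/\rho'\ge(1-CM^{-1/2})\,\ell^{-1/2}.$$
Both variables have variance at most $C/(M\ell)$. Adding the other positions gives $\mathbb Ef^2\le C/M+C\delta^{3/2}$. Lemma B.1 now gives $f\le C\delta^{3/4}$, uniformly in $z,v$. We may therefore write
$$W^Tv=\bar e+e'+e'',$$
where $\bar e^{(d)}\in\mathcal C(x^{(d)})$, $e'^{(d)}\in\mathcal E(x^{(d)})$ and $\|e''\|\le C\rho'\delta^{3/4}$.

We next bound $We'$. Let $g=W^Tu$, where $u\in\mathcal M$ and $\|u\|=\delta^{5/16}$. For some sets $S_d$ with $\|x^{(d)}_{S_d}\|\le R\|x^{(d)}\|$,
$$\langle g,e'\rangle\le C_1\delta\sum_d\|x^{(d)}\|\,\|g^{(d)}_{S_d}\|.$$
Put $t=\delta^{1/4}$. Positions with $\|g^{(d)}\|>t\|x^{(d)}\|$ contribute at most $\|g\|^2/t\le2\delta^{3/8}$ to the sum. At the others, use
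$$\|g^{(d)}_{S_d}\|\le\|(|g^{(d)}|-|x^{(d)}|)_+\|+R\|x^{(d)}\|.$$
By Lemma B.2 and Cauchy–Schwarz, they contribute at most $C(t^{3/2}+\delta+R)\le C\delta^{3/8}$. Dividing by $\|u\|$ gives $\|We'\|_*\le C\delta^{17/16}$.

Finally, Lemma B.3 gives $h\in\mathcal H_j(z)$ within $CR\delta\sqrt{\log(1/\delta)}$ of $W(x+\bar e)$ in the norm $\|\cdot\|_*$. Since
$$W(x+\bar e)=z+v+\Delta z+\Delta v-We'-We'',$$
(4) gives $\|h-z-v-\Delta z\|_*\le C\delta^{17/16}\le\eta$. $\square$

By induction,
$$\mathrm{Ball}_j\big(\min\{c_1(j-1)\delta/4,\ \delta^{2/5}\}\big)\quad\text{holds for all }j\le L.\tag{7}$$
Apply Lemma D.1 at level $L$ with $g=y=K_L^{-1/2}(1,\dots,1)$. Then $\operatorname{rad}(y)=\rho+c_1\delta/2$ and $\|g_S\|\le R$. This proves part (a).

### D.2 Amplifying the error

Let $V\subset\mathcal M^2$ be the space of vectors supported on shifts 0 and 1. For $z\in V$ and $0\le\tau\le1/2$, define
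$$\operatorname{Sec}(z;\theta,\tau)=\big\{z'\in V:\ \angle(z,z')\le\theta,\ \ |\|z'\|-\|z\||\le\tau\|z\|\big\},$$
with $\operatorname{Sec}(0;\theta,\tau)=\{0\}$. This set is 2-Lipschitz in $z$ for the Hausdorff distance. Indeed, the scaled planar rotation taking $z$ to $\tilde z$ moves each $z'$ by at most $\|z'\|\|z-\tilde z\|/\|z\|$.

Let $\lambda=C_2\delta$, with $C_2$ chosen below. We say that $\mathrm{Sector}_j(\theta,\tau)$ holds if, for every unit $z\in V\cap\mathcal M$ and every $z'\in\operatorname{Sec}(z;\theta,\tau)$, some $h\in\mathcal H_j(z)$ has $\|h-z'\|_*\le\lambda$. For large $C_2$, (4) gives
$$\mathrm{Ball}_j(2\theta)\ \Longrightarrow\ \mathrm{Sector}_j(\theta,\theta).\tag{8}$$

**Lemma D.3 (Amplification).** *Suppose $3\lambda\le\tau\le1/2$ and $\Theta(\theta')\le\theta-12\lambda$. Then $\mathrm{Sector}_{j-1}(\theta,\tau)$ implies $\mathrm{Sector}_j(\theta',\tau-3\lambda)$.*

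*Proof.* For a child code $a$ and a desired output $b$, put
$$\beta(a,b)=\operatorname{dist}\big(\phi(b),\ \operatorname{Sec}(\phi(a);\theta-12\lambda,\tau-3\lambda)\big).$$
This function is $C$-Lipschitz. Let $Z(a,b)$ consist of the points of $\mathcal R_{j-1}(a)$ within $6\lambda\|a\|+3\beta$ of $b$. We claim that
$$\operatorname{dist}\big(b,\operatorname{conv}Z(a,b)\big)\le3\beta(a,b).\tag{9}$$

Let $z''$ attain the distance defining $\beta$. For a unit vector $g$, put $b'=b+3\lambda\|a\|g$. The point $z''+\phi(b')-\phi(b)$ is within $3\lambda\|a\|$ of $z''$. Since $\|z''\|\ge\|a\|/2$, it lies in $\operatorname{Sec}(\phi(a);\theta,\tau)$.

The hypothesis thus supplies a response within $\lambda\|a\|+\beta$ of $\phi(b')$ in $\|\cdot\|_*$. By (2), its pooled value $\hat b$ is within $3\lambda\|a\|+3\beta$ of $b'$. Hence $\hat b\in Z(a,b)$ and $\langle g,\hat b-b\rangle\ge-3\beta$. Since $g$ was arbitrary, separation proves (9).

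Now take a unit $z\in V\cap\mathcal M$ and $z'\in\operatorname{Sec}(z;\theta',\tau-3\lambda)$ at level $j$. Put $x=W^Tz$, $x'=W^Tz'$ and $\beta_d=\beta(x^{(d)},x'^{(d)})$. Write $\alpha=\|z'\|$ and $\omega=\Theta(\angle(z,z'))$, so that $\omega\le\min\{\pi/2,\theta-12\lambda\}$. For $2\le d\le\ell$, let
$$p=\sqrt\ell\,\phi(x^{(d)}),\qquad p'=\sqrt\ell\,\phi(x'^{(d)})/\alpha.$$
By Proposition 1, the root mean squares of $\|p\|$, $\|p'\|$ and $\|p-p'\|$ are $1$, $1$ and $2\sin(\omega/2)$. Each is a $2/\sqrt M$-Lipschitz function of a standard Gaussian vector. The sum $\zeta$ of their absolute deviations from these values therefore has $\mathbb E\zeta^2\le C/M$.

The normalizations of $p$ and $p'$ are at distance at most $2\sin(\omega/2)+\zeta$. Because $\omega\le\pi/2$, their angle is at most $\omega+C\zeta$. Rotating $p'$ toward $p$ and correcting its length shows that $\alpha p'$ is within $C\zeta$ of $\operatorname{Sec}(p;\omega,\tau-3\lambda)$. Thus $\mathbb E\beta_d^2\le C/(M\ell)$.

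The other positions contribute at most $C/\ell$, so $\mathbb E\sum_d\beta_d^2\le C\delta^2$. Lemma B.1 gives
$$\Big(\sum_d\beta_d^2\Big)^{1/2}\le C\delta$$
uniformly in $z,z'$, with $C$ independent of $C_2$.

Apply Lemma B.3 to the sets $Z(x^{(d)},x'^{(d)})$. By (4), (9) and $Wx'=z'+\Delta z'$, some $h\in\mathcal H_j(z)$ satisfies
$$\|h-z'\|_*\le C\delta+C(\lambda+\delta)\,\delta\sqrt{\log(1/\delta)}.$$
This is at most $\lambda$ for large $C_2$ and small $\delta$. $\square$

### D.3 Completing the proof

Let $\theta_0=A\sqrt\delta$ for a large constant $A$, and define
$$\theta_{i+1}=\min\{\pi,\ \theta_i+c_2\theta_i^2/2\}.$$
If $A^2\ge24C_2/c_2$, Proposition 1 gives
$$\Theta(\theta_{i+1})\le\theta_i-c_2\theta_i^2/2\le\theta_i-12\lambda.$$
From any value $\theta$, the sequence doubles or reaches $\pi$ within $C/\theta$ steps. So $\theta_{N-1}=\theta_N=\pi$ for some $N\le C/\theta_0$. Enlarging $A$ ensures that $3\lambda N\le\theta_0$.

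Let $L\ge C\delta^{-1/2}$ with $C$ large. By (7) and (8), $\mathrm{Sector}_{L-N}(\theta_0,\theta_0)$ holds. Applying Lemma D.3 a total of $N$ times gives $\mathrm{Sector}_j(\pi,0)$ for $j=L-1$ and $j=L$.

For unit $y,y'$, take $z=\phi(y)$ and $z'=\phi(y')$. By (2), some point of $\mathcal R_j(y)$ is within $3\lambda$ of $y'$. With $j=L$, this proves part (b).

For part (c), give the root any unit code and any switches. By the case $j=L-1$, child $d$ has possible outputs within $3\lambda\|x^{(d)}\|$ of $x^{(d)}$ and of $-x^{(d)}$. Their midpoint has norm at most $3\lambda\|x^{(d)}\|$. Lemma B.3, applied to these pairs, and (4) give a signal with
$$\|a_L\|=\|h\|_*\le C\delta\sqrt{\log(1/\delta)}.$$
For $L\le1/\delta$, the model-RIP gives $\|\hat X\|\le C\|a_L\|$ and $\|X\|\ge c$. This proves part (c). $\square$
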